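\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\renewcommand{\abstractname}{Summary}

\title{A necessary and sufficient condition for second order moment bounds
for random vectors rounded to non-uniformly spaced sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^d$ with law $\mu$ and $\EE|X|^k<\infty$, and let $\phi$ be a polynomial of degree at most $k$.
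We round $X$ to the nearest point of a set about which we know only that $|\rd(x)-x|\le\epsilon E(x)$, where $E\ge0$ is a fixed Lipschitz function.
We prove that $|\EE[\phi(\rd(X))]-\EE[\phi(X)]|=O(\epsilon^2)$, uniformly over such sets, if and only if $\dv(\mu\nabla\phi)$ is a measure on $\{E>0\}$ whose variation integrates $E^2$.
The resulting bound is explicit and non-asymptotic, and its numerical factor is optimal and independent of $d$.
If, in addition, $X$ has a density and the singular part of this measure lies on countably many $C^1$ hypersurfaces, we determine the limit of the worst-case error divided by $\epsilon^2$.
The limit is an explicit integral for $d\le2$ and is given by a variational formula for $d\ge3$.
For the mean and constant $E$, we also characterize the laws with worst-case error $O(\epsilon^{1+s})$, $0<s\le1$.
\end{abstract}

\section{Introduction}

A recorded value is often the nearest member of a prescribed list: a mark on a scale, a floating point number, the site of a sensor, or a word in a codebook.
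Averaging many such records removes sampling error, but the bias caused by rounding remains.
For equally spaced points this bias has been studied since \citet{sheppard}.
For irregular sets one would like bounds that use only the local resolution of the set.

\citet{chen} gave such a bound on the real line.
His main theorem states that
\begin{equation}\label{eq:chen}
\bigl|\EE[\rd(X)^k]-\EE[X^k]\bigr|\le C\epsilon^2
\end{equation}
for every set with $|\rd(x)-x|\le\epsilon E(x)$.
It assumes that $E$ is piecewise linear, that $\EE|X|^k<\infty$, and that $X$ has a density $f$ for which $x^{k-1}f(x)$ has finitely many regions of local maxima.
(The proof also uses that this function is bounded; see Section~\ref{sec:ex}.)
This leaves open which laws satisfy \eqref{eq:chen}, what the best constant is, and whether anything similar holds in $\R^d$, where the rounding cells are irregular polytopes with no symmetry to produce cancellation.

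In this paper we address these questions for polynomial moments and Lipschitz $E$.
Theorem~\ref{thm:main} gives a necessary and sufficient condition for \eqref{eq:chen} in every dimension, together with an explicit constant.
It assumes nothing about the law beyond $\EE|X|^k<\infty$.
On the line, the condition is that the measure $x^{k-1}\mu(\mathrm dx)$, where $\mu$ is the law of $X$, has a density $g$ on $\{E>0\}$ with finite weighted variation $\int E^2|\mathrm dg|$.
Theorem~\ref{thm:frac} treats the slower rates for the mean when $E$ is constant.
Theorem~\ref{thm:limit} finds the asymptotically best constant when $X$ has a density and the singularities are of jump type.
That constant involves an extremal problem for periodic point sets, which Theorem~\ref{thm:gamma} solves on the line and in the plane.

\subsection{Related work}

For uniform grids, exact Fourier formulas for the moments are available \citep{janson}, and jumps of the density are known to affect the term of second order \citep{marco}.
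The best general non-asymptotic bounds that we know of are due to \citet{plaue}.
For a uniform grid of width $h$ on the line and a density of total variation $V$, they bound the bias of the mean by $h^2V/16$, show that $1/16$ is optimal, and give bounds for the variance.
Theorem~\ref{thm:main} contains their bound for the mean and shows that it needs neither equal spacing nor $d=1$.

In quantization theory, second order bounds are usually obtained from special structure.
The set may be stationary for the law of $X$ \citep{lemaire} or come from a smooth compander \citep{ang}, or the rounding may be randomized so as to be unbiased \citep{pages}.
Our main results use none of these properties.

Several of our tools have classical sources.
On the line, Lemma~\ref{lem:identity} is the integration by parts behind the Peano kernel of the midpoint rule; \citet{plaue} use its periodic form.
Our converse statements follow the pattern of saturation and inverse theorems in approximation theory \citep{butzer}.
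The reduction to cubes in Section~\ref{sec:refined} resembles the proof of Zador's theorem \citep{graf}.
In the plane we use the signed decomposition into Delaunay triangles of \citet{egmn}.
They evaluate it for the squared length of the error, and the value $5/12$ below follows readily from their formula.
We need, and optimize, the version for an arbitrary quadratic form.

\section{Setup}

\subsection{Rounding sets and rounding functions}

Throughout, $X$ is a random vector in $\R^d$ with law $\mu$, $k\ge1$ is an integer with $\EE|X|^k<\infty$, and $\phi$ is a real polynomial of degree at most $k$.
We write $|\cdot|$ for the Euclidean norm and for volume, $\|\cdot\|$ for the operator norm, and $t_\pm=\max\{\pm t,0\}$.
The function $E:\R^d\to[0,\infty)$ is Lipschitz.
Only the product $\epsilon E$ matters, so we take the Lipschitz constant to be at most $1$, and we let $\epsilon\in(0,1)$.
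Put $\Omega=\{E>0\}$.
The basic cases are $E=1$ (fixed point) and $E(x)=|x|$ (floating point).

For a closed non-empty set $G$, let $\rd_G(x)$ be a point of $G$ nearest to $x$, and let $\err_G(x)=\rd_G(x)-x$.
Ties may be broken by any Borel rule, and we drop the subscript when the set is clear.
The nearest point is unique wherever $\dist(\cdot,G)^2$ is differentiable, hence Lebesgue almost everywhere.

\begin{definition}
A closed set $\F\subset\R^d$ is \emph{$\epsilon$-admissible} if it is locally finite in $\Omega$ and $\dist(x,\F)\le\epsilon E(x)$ for all $x$.
\end{definition}

Note that $\err=0$ outside $\Omega$.
Points are allowed to accumulate at zeros of $E$, since otherwise no set would be admissible for $E(x)=|x|$.
We study
\[
\Delta(\F)=\EE[\phi(\rd(X))]-\EE[\phi(X)],\qquad
B^\pm(\epsilon)=\sup_\F\,\pm\Delta(\F),\qquad
B(\epsilon)=\sup_\F|\Delta(\F)|,
\]
where $\sup_\F$ always runs over the $\epsilon$-admissible sets.

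For lower bounds it is convenient to work with closed sets that are not discrete.
The next lemma permits this.
When $\inf E>0$, the sets it produces are uniformly separated, as in \citet{chen}.

\begin{lemma}\label{lem:discrete}
Let $G$ be closed, with $\dist(\cdot,G)\le\epsilon'E$ for some $\epsilon'<\epsilon$.
There are $\epsilon$-admissible sets $\F_n\subset G$ such that $\dist(x,\F_n)\to\dist(x,G)$ for every $x$, and $\err_{\F_n}(x)\to\err_G(x)$ whenever $x$ has a unique nearest point in $G$.
\end{lemma}

\begin{proof}
Choose a maximal subset of $G\cap\Omega$ whose distinct points satisfy $|p-q|\ge\min\{E(p),E(q)\}/n$, and let $\F_n$ be its union with $\Omega^c\subset G$.
This set is closed and locally finite in $\Omega$.
By maximality, every $p\in G$ is within $E(p)/n$ of $\F_n$.
For $p=\rd_G(x)$ we have $E(p)\le2E(x)$, so
\[
\dist(x,G)\le\dist(x,\F_n)\le\dist(x,G)+2E(x)/n.
\]
Thus $\F_n$ is $\epsilon$-admissible for large $n$, and each limit point of $\rd_{\F_n}(x)$ is a point of $G$ nearest to $x$.
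\end{proof}

\subsection{Basic bounds}

Define
\[
L(\F)=\EE[\nabla\phi(X)\cdot\err(X)],\qquad
R(\epsilon)=\EE\Bigl[E(X)^2\max_{|y-X|\le\epsilon E(X)}\|\nabla^2\phi(y)\|\Bigr].
\]
Since $E$ grows at most linearly, $R(\epsilon)\le R(1)<\infty$.

\begin{lemma}\label{lem:taylor}
For every $\epsilon$-admissible $\F$, we have $|\Delta(\F)-L(\F)|\le\frac12R(\epsilon)\epsilon^2$.
Moreover, uniformly in $\F$,
\[
\Delta(\F)=L(\F)+\tfrac12\EE\bigl[\err(X)^T\nabla^2\phi(X)\err(X)\bigr]+O(\epsilon^3).
\]
\end{lemma}

\begin{proof}
The first claim is Taylor's theorem with the Lagrange remainder.
For the second, expand $\phi(x+\err(x))$ about $x$.
The term of order $j\le k$ is at most $C\epsilon^j(1+|x|)^k$ in absolute value, where $C$ depends only on $\phi$ and $E$.
\end{proof}

\subsection{Stochastic rounding}

The proof of Lemma~\ref{lem:taylor} applies to any randomized rule with $|\err|\le\epsilon E$.
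For stochastic rounding $\EE[\err(X)\mid X]=0$, so $L=0$ and $|\Delta|\le\frac12R(\epsilon)\epsilon^2$ with no regularity assumption on $\mu$.
This argument is standard \citep[see][]{pages}.
From now on we consider only rounding to nearest.

\section{Higher order moment bounds}

Let $\sigma=\dv(\mu\nabla\phi)$ in the sense of distributions on $\Omega$; that is,
\begin{equation}\label{eq:sigma}
\langle\sigma,\psi\rangle=-\int\nabla\psi\cdot\nabla\phi\dd\mu,\qquad\psi\in C_c^\infty(\Omega).
\end{equation}
Our condition is
\begin{equation}\label{eq:V}
\sigma\text{ is a signed Radon measure on }\Omega,\quad\text{and}\quad\int_\Omega E^2\dd|\sigma|<\infty.\tag{V}
\end{equation}
When it holds, $\sigma^+$ and $\sigma^-$ denote the positive and negative parts of $\sigma$.

The source of cancellation is that $-\err$, which has size $\epsilon$, is the gradient of $\frac12\dist(\cdot,\F)^2$, which has size $\epsilon^2$.
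Some care is needed because ties may have positive probability.

\begin{lemma}\label{lem:identity}
If \eqref{eq:V} holds, then for every $\epsilon$-admissible $\F$,
\[
L(\F)=\frac12\int_\Omega\dist(x,\F)^2\dd\sigma(x).
\]
\end{lemma}

\begin{proof}
We first show that ties do not matter.
Let $H=\{x:\nu\cdot x=c\}$ be a hyperplane, let $\psi\in C_c^\infty(\Omega)$, and let $\zeta\in C_c^\infty(\R)$ satisfy $\zeta'(0)=1$.
As $\eta\to0$, the functions $\eta\,\psi(x)\zeta((\nu\cdot x-c)/\eta)$ tend to zero uniformly.
Their gradients stay bounded and tend pointwise to $\psi\nu\mathbf 1_H$.
By \eqref{eq:sigma} and \eqref{eq:V}, $\int_H\psi\,\nu\cdot\nabla\phi\dd\mu=0$.
Hence $\nu\cdot\nabla\phi=0$ holds $\mu$-almost everywhere on $H\cap\Omega$.

For $x\in\Omega$, the open ball of radius $E(x)$ about $x$ lies in $\Omega$.
Since $\epsilon<1$, the set $N(x)$ of points of $\F$ nearest to $x$ is a finite subset of $\Omega$.
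Apply the previous paragraph to the countably many bisectors of pairs in $\F\cap\Omega$.
It follows that, for $\mu$-almost every $x\in\Omega$, the map $p\mapsto p\cdot\nabla\phi(x)$ is constant on $N(x)$.

Let $u=\frac12\dist(\cdot,\F)^2$, and let $u_\eta$ be its convolution with a smooth even probability density supported in the ball of radius $\eta$.
For almost every $y$ near $x\in\Omega$ we have $y-\nabla u(y)\in N(x)$.
So $x-\nabla u_\eta(x)$ lies in the convex hull of $N(x)$ for small $\eta$, and therefore
\[
\nabla u_\eta\cdot\nabla\phi\to-\err\cdot\nabla\phi\qquad\mu\text{-almost everywhere on }\Omega.
\]
Also $u_\eta\to u$ locally uniformly, with locally bounded gradients.
Taking $\psi=\chi u_\eta$ in \eqref{eq:sigma}, with $\chi\in C_c^\infty(\Omega)$, and letting $\eta\to0$ gives
\begin{equation}\label{eq:cut}
\int\chi u\dd\sigma=\int\chi\err\cdot\nabla\phi\dd\mu-\int u\,\nabla\chi\cdot\nabla\phi\dd\mu.
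\end{equation}

To remove the cutoff, put $\tau(t)=\min\{1,t_+\}$ and let $\chi_n$ be the mollification at radius $1/(2n)$ of $\tau(nE(x)-1)\,\tau(2-|x|/n)$.
Then $\chi_n\in C_c^\infty(\Omega)$, $0\le\chi_n\le1$, and near each point of $\Omega$ eventually $\chi_n=1$.
The gradient of the first factor is at most $n$ and vanishes where $E>2/n$.
That of the second is at most $1/n$ and vanishes where $|x|>2n$.
Hence $E|\nabla\chi_n|$ is bounded uniformly in $n$.
As $u\le E^2$, the last integrand in \eqref{eq:cut} is dominated by a multiple of $E|\nabla\phi|\in L^1(\mu)$, and it tends to zero pointwise.
Dominated convergence in all three terms finishes the proof.
\end{proof}

For the converse, we probe $\sigma$ with sets that are very fine except for round holes.
Let $w_r(x)=\frac12(r-|x|)_+^2$, write $\int w_r=c_dr^{d+2}$, and define
\[
\rho_r=\frac{w_r}{c_dr^{d+2}},\qquad
\sigma_r(y)=-\int\nabla\rho_r(x-y)\cdot\nabla\phi(x)\dd\mu(x),
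\]
with the convention $\nabla\rho_r(0)=0$.

\begin{lemma}\label{lem:holes}
Let $Q_1,\dots,Q_m\subset\Omega$ be closed cubes, $e_j=\min_{Q_j}E$, and $r_j=\epsilon e_j/4$.
If the $r_j$-neighborhoods of the cubes $Q_j$ are pairwise disjoint, then
\[
\sum_je_j^2\int_{Q_j}|\sigma_{r_j}(y)|\dd y\le\frac{2^{d+5}}{c_d\,\epsilon^2}\,\sup_\F|L(\F)|.
\]
\end{lemma}

\begin{proof}
For $\xi\in[0,1)^d$ let $Y_j=Q_j\cap2r_j(\xi+\Z^d)$.
For almost every $\xi$, no point of any $Y_j$ is an atom of $\mu$; fix such a $\xi$.
The open balls of radius $r_j$ about the points $y\in Y_j$, $j\le m$, are disjoint.
On such a ball $E\ge e_j/2$, so $r_j\le\epsilon E/2$.

Let $G$ be the complement of the union of any subfamily of these balls.
Then $\dist(\cdot,G)\le\epsilon E/2$.
In a removed ball, every $x$ other than the center $y$ has a unique nearest point in $G$, and $\err_G(x)=-\nabla w_{r_j}(x-y)$.
By Lemma~\ref{lem:discrete} and dominated convergence, the sum of $c_dr_j^{d+2}\sigma_{r_j}(y)$ over the removed balls is a limit of values $L(\F_n)$.
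Choosing first the balls with a positive term, and then those with a negative term, we get
\[
\sum_jc_dr_j^{d+2}\sum_{y\in Y_j}|\sigma_{r_j}(y)|\le2\sup_\F|L(\F)|.
\]
The average of the inner sum over $\xi$ is $(2r_j)^{-d}\int_{Q_j}|\sigma_{r_j}|$, and $r_j^2=\epsilon^2e_j^2/16$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\EE|X|^k<\infty$, that $\phi$ is a polynomial of degree at most $k$, and that $E\ge0$ is $1$-Lipschitz.
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Condition \eqref{eq:V} holds.
\item There is a constant $C$ such that $B(\epsilon)\le C\epsilon^2$ for all $\epsilon\in(0,1)$.
\item $\liminf_{\epsilon\to0}B(\epsilon)/\epsilon^2<\infty$.
\end{enumerate}
In that case, for every $\epsilon\in(0,1)$ and every $\epsilon$-admissible $\F$,
\begin{equation}\label{eq:main}
\pm\bigl(\EE[\phi(\rd(X))]-\EE[\phi(X)]\bigr)\le\frac12\left[\int_\Omega E^2\dd\sigma^\pm+R(\epsilon)\right]\cdot\epsilon^2.
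\end{equation}
\end{theorem}

\begin{proof}
Under (i), Lemmas~\ref{lem:taylor} and~\ref{lem:identity} give \eqref{eq:main}, and hence (ii).
Clearly (ii) implies (iii).

Assume (iii).
By Lemma~\ref{lem:taylor}, the right side of the inequality in Lemma~\ref{lem:holes} is at most some constant $C'$ along a sequence $\epsilon\to0$.
Fix disjoint closed cubes $Q_1,\dots,Q_m\subset\Omega$, so that Lemma~\ref{lem:holes} applies for small $\epsilon$.
For $\psi\in C_c^\infty(\Omega)$, Fubini's theorem gives
\[
\int\psi\,\sigma_r\dd y=-\int(\rho_r*\nabla\psi)\cdot\nabla\phi\dd\mu\longrightarrow\langle\sigma,\psi\rangle\qquad(r\to0).
\]
Thus $\sum_je_j^2|\langle\sigma,\psi_j\rangle|\le C'$ whenever $\psi_j\in C_c^\infty(\inte Q_j)$ and $|\psi_j|\le1$.
The cubes are arbitrary, so the Riesz representation theorem shows that $\sigma$ is a Radon measure on $\Omega$ and that
\[
\sum_je_j^2\,|\sigma|(\inte Q_j)\le C'.
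\]
By exhausting each cube from inside, this remains true when only the interiors are disjoint.

Let $K\subset\Omega$ be compact.
Take a cubical grid so fine that each cube meeting $K$ lies in $\Omega$ and has $\max E\le2\min E$.
After a generic translation, the faces of the grid are $|\sigma|$-null.
Then $\int_KE^2\dd|\sigma|\le4C'$.
Since $C'$ does not depend on $K$, (i) follows.
\end{proof}

To recover \eqref{eq:chen}, let $d=1$, $\phi(x)=x^k$ and $g=x^{k-1}f$, so that $\sigma=k\dd g$.
Suppose that $g$ is bounded and has finitely many monotone pieces, as in the proof of \citet{chen}.
Then $g$ has locally bounded variation, and on a monotone tail $(b,\infty)$ with $b>0$,
\[
\int_{(b,\infty)}(1+x)^2|\mathrm dg|=(1+b)^2|g(b+)|+2\int_b^\infty(1+x)|g|\dd x<\infty.
\]
The left tail is similar.
So \eqref{eq:V} holds for $E(x)=1+|x|$, a multiple of which dominates any piecewise linear function with finitely many pieces.
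This gives \eqref{eq:chen} for small $\epsilon$; for the remaining $\epsilon<1$ it is enough that $\Delta$ is bounded.

Next let $E=1$ and $\phi(x)=v\cdot x$, and let $f$ be a density of bounded variation on $\R^d$.
Then $R=0$ and $\sigma=\partial_vf$ has total mass zero, so \eqref{eq:main} reads
\begin{equation}\label{eq:mean}
\bigl|v\cdot(\EE[\rd(X)]-\EE[X])\bigr|\le\tfrac14|\partial_vf|(\R^d)\cdot\epsilon^2.
\end{equation}
For a uniform grid on the line, with $\epsilon=h/2$, this is the bound of \citet{plaue}.

\subsection{Intermediate rates for the mean}

The same lemmas describe what happens to the mean for rougher laws.

\begin{theorem}\label{thm:frac}
Let $E=1$, $\EE|X|<\infty$ and $0<s\le1$.
Then $\sup_\F|\EE[\rd(X)]-\EE[X]|=O(\epsilon^{1+s})$ if and only if $X$ has a density $f$ with $\|f(\cdot+h)-f\|_{L^1}=O(|h|^s)$.
\end{theorem}

\begin{proof}
Given such an $f$, put $g=f*\rho_\epsilon$.
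Then $\|f-g\|_{L^1}=O(\epsilon^s)$.
Since $\nabla g=\int(f(\cdot-y)-f)\nabla\rho_\epsilon(y)\dd y$, we also have $\|\nabla g\|_{L^1}=O(\epsilon^{s-1})$.
Applying \eqref{eq:mean} to $g$,
\[
\Bigl|\int\err(x)f(x)\dd x\Bigr|\le\epsilon\|f-g\|_{L^1}+\tfrac14\epsilon^2\|\nabla g\|_{L^1}=O(\epsilon^{1+s}).
\]

Conversely, apply Lemma~\ref{lem:holes} with $\phi(x)=x_i$, $\epsilon=4r$ and a single arbitrarily large cube.
This gives $\|\mu*\partial_i\rho_r\|_{L^1}=O(r^{s-1})$.
Let $f_r=\mu*\rho_r*\rho_r$.
From $\rho_r(x)=r^{-d}\rho_1(x/r)$ we get $\partial_r\rho_r=-\dv(x\rho_r)/r$, and so
\[
\partial_rf_r=-2\sum_i(\mu*\partial_i\rho_r)*(x_i\rho_r/r).
\]
As $|x_i|\le r$ on the support of $\rho_r$, both $\|\partial_rf_r\|_{L^1}$ and $\|\nabla f_r\|_{L^1}$ are $O(r^{s-1})$.
Therefore $f_r$ converges in $L^1$ as $r\to0$.
The limit $f$ is a density of $\mu$, and $\|f-f_r\|_{L^1}=O(r^s)$.
Hence $\|f(\cdot+h)-f\|_{L^1}=O(r^s+|h|r^{s-1})$, and we take $r=|h|$.
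\end{proof}

\section{Refined two sided bounds}\label{sec:refined}

In \eqref{eq:main} we replaced $\dist(x,\F)$ by $\epsilon E(x)$.
The distance can stay close to this value along a hypersurface, but not throughout an open set.
The loss is measured by the following quantity.

\begin{definition}
A \emph{pattern} is a finite union $P$ of translates of a full-rank lattice in $\R^d$ with $\dist(\cdot,P)\le1$.
Let $\Sigma(P)$ be the average of $\err_P\err_P^T$ over a period.
For a symmetric matrix $A$, put
\[
\Gamma_d(A)=\sup_P\tr(A\Sigma(P)),\qquad\kappa_d=\Gamma_d(I).
\]
\end{definition}

Each $\Sigma(P)$ is positive semidefinite with trace at most $1$, and $\Sigma(tP)=t^2\Sigma(P)$ for $0<t\le1$.
So $\Gamma_d$ is non-negative, monotone, positively homogeneous, and $1$-Lipschitz in the operator norm.

\begin{lemma}\label{lem:cube}
Fix a closed cube $Q$ and a symmetric matrix $A$, and let $r\to0$.
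\begin{enumerate}[label=(\roman*)]
\item Uniformly over closed sets $\F$ with $\F\cap Q$ finite and $\dist(\cdot,\F)\le r$ on $Q$,
\[
\int_Q\err_\F^TA\err_\F\dd x\le\bigl[\Gamma_d(A)|Q|+o(1)\bigr]\cdot r^2.
\]
\item If $P$ is a fixed pattern and $G$ is closed with $G\cap Q=\partial Q\cup(rP\cap Q)$, then $\dist(\cdot,G)\le r$ on $Q$ and
\[
\int_Q\err_G^TA\err_G\dd x=\bigl[\tr(A\Sigma(P))|Q|+o(1)\bigr]\cdot r^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_t=\{x\in Q:\dist(x,\partial Q)\le t\}$, which has volume $O(t)$.
For (i), add to $\F\cap Q$ a finite subset of $S_r$ that comes within $r$ of each point of $S_r$.
Extend the result periodically, with period cell $Q$.
This gives $rP$ for a pattern $P$.
Points of $Q\setminus S_{2r}$ have the same nearest points in $rP$ as in $\F$.
The integrals for the two sets therefore differ by at most $2\|A\|r^2|S_{2r}|=O(r^3)$, which proves (i).

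For (ii), the distance to $G$ is at most $r$ on $S_r$, and points of $Q\setminus S_r$ have the same nearest points in $G$ as in $rP$.
The claim follows by averaging over the periods of $rP$ contained in $Q$.
\end{proof}

Hypersurfaces are understood to be embedded; when $d=1$, a hypersurface is a point.

\begin{lemma}\label{lem:tube}
Let $K\subset\Omega$ be a finite disjoint union of compact sets, each contained in a $C^1$ hypersurface.
Fix $0<\theta<\theta'<1$, and let $U=\{x:\dist(x,K)<\theta\epsilon E(x)\}$.
For small $\epsilon$, the set $U$ lies within $O(\epsilon)$ of $K$, and
\[
\dist(\cdot,U^c)\le\theta'\epsilon E\ \text{ on }\R^d,\qquad
\dist(\cdot,U^c)\ge\frac{\theta\epsilon E}{1+\epsilon}\ \text{ on }K.
\]
\end{lemma}

\begin{proof}
Let $x\in U$ and $z=\rd_K(x)$.
Then $|x-z|\le\epsilon(E(z)+|x-z|)$, so $|x-z|=O(\epsilon)$.
In particular $E$ is bounded away from zero on $U$ for small $\epsilon$.
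Let $\nu$ be a unit normal at $z$ with $\nu\cdot(x-z)\ge0$, and put $y=x+\theta'\epsilon E(x)\nu$ and $z'=\rd_K(y)$.
Since $|z'-z|=O(\epsilon)$, the points $z$ and $z'$ lie in the same piece of $K$.
By compactness and $C^1$ regularity, $\nu\cdot(z'-z)=o(\epsilon)$ uniformly in $x$.
Using $E(y)\le(1+\epsilon)E(x)$, we obtain for small $\epsilon$
\[
\dist(y,K)\ge\nu\cdot(y-z')\ge\theta'\epsilon E(x)-o(\epsilon)\ge\theta\epsilon E(y).
\]
So $y\notin U$, which gives the upper bound.
If $x\in K$ and $y\notin U$, then $|x-y|\ge\theta\epsilon E(y)\ge\theta\epsilon(E(x)-|x-y|)$, which gives the lower bound.
\end{proof}

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:V} holds and that $X$ has a density $f$.
Let $\sigma=\sigma_a\dd x+\sigma_s$ be the Lebesgue decomposition, and define
\[
M=\sigma_aI+f\,\nabla^2\phi,\qquad
C^\pm=\frac12\int_\Omega E^2\,\Gamma_d(\pm M)\dd x+\frac12\int_\Omega E^2\dd\sigma_s^\pm.
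\]
Then $\limsup_{\epsilon\to0}B^\pm(\epsilon)/\epsilon^2\le C^\pm$.
If $\sigma_s$ is concentrated on countably many $C^1$ hypersurfaces, in particular if $\sigma_s=0$, then
\[
\lim_{\epsilon\to0}B^\pm(\epsilon)/\epsilon^2=C^\pm.
\]
\end{theorem}

\begin{proof}
Replacing $\phi$ by $-\phi$ exchanges the signs, so we treat $B^+$.
The function $E^2\|M\|$ is integrable by \eqref{eq:V} and the moment assumption.
For closed $G$ with $\dist(\cdot,G)\le\epsilon E$, let
\[
J(G)=\int_\Omega\err_G^TM\err_G\dd x+\int_\Omega\dist(x,G)^2\dd\sigma_s(x).
\]
Lemmas~\ref{lem:taylor} and~\ref{lem:identity} give $2\Delta(\F)=J(\F)+O(\epsilon^3)$, uniformly over $\epsilon$-admissible $\F$.

Fix $\eta\in(0,1)$ and a compact Lebesgue-null set $Z\subset\Omega$, to be specified.
Approximate $M$ by a step function on the open set $\Omega\setminus Z$, then subdivide and slightly shrink its cubes.
This yields finitely many disjoint closed cubes $Q_j\subset\Omega\setminus Z$ and symmetric matrices $A_j$ such that, with $e_j=\min_{Q_j}E$,
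\[
\max_{Q_j}E\le(1+\eta)e_j,\qquad
\int_\Omega E^2\Bigl\|M-\sum_jA_j\mathbf 1_{Q_j}\Bigr\|\dd x\le\eta.
\]
Replacing $M$ by this step function changes $J(G)$ by at most $\eta\epsilon^2$.
Put $W=\int_\Omega E^2\Gamma_d(M)\dd x$ and $W_\eta=\sum_je_j^2\Gamma_d(A_j)|Q_j|$.
Since $\Gamma_d$ is non-negative and $1$-Lipschitz,
\[
(1+\eta)^{-2}(W-\eta)\le W_\eta\le W+\eta.
\]

For the upper bound take $Z=\emptyset$.
Lemma~\ref{lem:cube}(i), with $r=(1+\eta)\epsilon e_j$ on $Q_j$, gives
\[
\epsilon^{-2}J(\F)\le(1+\eta)^2W_\eta+\eta+\int_\Omega E^2\dd\sigma_s^++o(1)
\]
uniformly in $\F$.
Now let $\epsilon\to0$, and then $\eta\to0$.

For the lower bound, the Hahn decomposition and inner regularity provide disjoint compact Lebesgue-null sets $K,K'\subset\Omega$, with $K$ as in Lemma~\ref{lem:tube} (possibly empty), such that
\[
\int_{\Omega\setminus K}E^2\dd\sigma_s^+\le\eta,\qquad
\int_{\Omega\setminus K'}E^2\dd\sigma_s^-\le\eta.
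\]
Take $Z=K\cup K'$, $\theta=1-\eta$ and $\theta'=1-\eta/2$.
Choose patterns $P_j$ with $\sum_je_j^2\tr(A_j\Sigma(P_j))|Q_j|\ge W_\eta-\eta$.
For small $\epsilon$, the closure of the set $U$ of Lemma~\ref{lem:tube} meets neither $K'$ nor any $Q_j$.
Define
\[
G=\Bigl(U\cup\bigcup_j\inte Q_j\Bigr)^c\cup\bigcup_j(\theta\epsilon e_jP_j\cap Q_j).
\]
This closed set contains $K'$ and $\partial U$, and $\dist(\cdot,G)=\dist(\cdot,U^c)$ on $U$.
Lemmas~\ref{lem:cube}(ii) and~\ref{lem:tube} show that $\dist(\cdot,G)\le\theta'\epsilon E$ and that
\[
\epsilon^{-2}J(G)\ge\theta^2(W_\eta-\eta)+\theta^2\int_KE^2\dd\sigma_s^+-2\eta-o(1).
\]
For each fixed small $\epsilon$, Lemma~\ref{lem:discrete} and dominated convergence give $\epsilon$-admissible sets with $J(\F_n)\to J(G)$.
Hence $2B^+(\epsilon)\ge J(G)-O(\epsilon^3)$.
Letting $\epsilon\to0$, and then $\eta\to0$, completes the proof.
\end{proof}

For $X$ uniform on $[0,1]^d$, $\phi(x)=x_1$ and $E=1$, the measure $\sigma$ is the difference of the surface measures on two opposite faces.
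Then $C^\pm=\frac12$, which is also the constant in \eqref{eq:main}.
So the factor $\frac12$ in \eqref{eq:main} cannot be lowered in any dimension.

\subsection{Evaluation of the constants}

\begin{theorem}\label{thm:gamma}
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_1(\lambda)=\lambda_+/3$.
\item If the symmetric $2\times2$ matrix $A$ has eigenvalues $\lambda_1\ge\lambda_2$, then
\[
\Gamma_2(A)=
\begin{cases}
\dfrac{4\lambda_2^2+2\lambda_1\lambda_2-\lambda_1^2}{6(3\lambda_2-\lambda_1)},&\lambda_1<2\lambda_2,\\[2ex]
(\lambda_1)_+/3,&\text{otherwise.}
\end{cases}
\]
In particular, $\kappa_2=5/12$.
\item $\kappa_d\le d/(d+2)$ for all $d$, and $\kappa_d\ge1-O(d^{-1}\log d)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a gap of length $\ell\le2$, the average of $\err^2$ is $\ell^2/12\le1/3$, with equality for $P=2\Z$.

(ii) Let $q(z)=z^TAz$, let $P$ be a pattern, and take a periodic Delaunay triangulation of $P$.
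The circumdisks have no point of $P$ in their interiors, so their radii are at most $1$.

We first write the integral of $q(\err)$ as a sum over triangles.
Consider an edge with endpoints $m\pm a$ and unit normal $\nu$.
The two adjacent triangles have circumcenters $m+t_\pm\nu$, where $+$ refers to the side into which $\nu$ points.
We have $t_-\le t_+$, and the segment between the circumcenters, possibly a point, is the common boundary of the Voronoi cells of $m\pm a$.
The cones from $m\pm a$ over these segments tile the plane.
The integral of $q(\err)$ over the two cones belonging to one edge is
\[
\frac{|a|}4\int_{t_-}^{t_+}\bigl(q(t\nu+a)+q(t\nu-a)\bigr)\dd t
=\Bigl[\frac{|a|t}6\bigl(3q(a)+q(t\nu)\bigr)\Bigr]_{t_-}^{t_+}.
\]
Assign each of the two endpoint terms to its triangle.

Let a triangle $T$ have vertices $z_1,z_2,z_3$, measured from its circumcenter.
Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of the circumcenter, so $\sum\beta_l=1$ and $\sum\beta_lz_l=0$.
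For the edge $z_iz_j$ opposite $z_l$, the factor $\pm|a|t_\pm$ is the signed area $\beta_l|T|$.
Thus $T$ receives $|T|v_T$, where, with $H=z_1+z_2+z_3$,
\begin{align}
v_T&=\frac1{24}\sum_l\beta_l\bigl(3q(z_i-z_j)+q(z_i+z_j)\bigr)\notag\\
&=\frac1{12}\Bigl(3\sum_lq(z_l)-q(H)-4\sum_l\beta_lq(z_l)\Bigr).\label{eq:vT}
\end{align}
The second line uses the parallelogram law and $z_i+z_j=H-z_l$.
Consequently $\tr(A\Sigma(P))$ is the area-weighted average of the numbers $v_T$.

Suppose now that $\lambda_2\ge0$.
Identify $\R^2$ with $\mathbb C$ so that $q(z)=\alpha|z|^2+\delta\operatorname{Re}z^2$, where $\alpha=(\lambda_1+\lambda_2)/2$ and $\delta=(\lambda_1-\lambda_2)/2$.
Then $\alpha\ge\delta\ge0$.
Consider a triangle of circumradius $1$, and put $t=|H|$, $S=z_1z_2+z_2z_3+z_3z_1$ and $\Pi=z_1z_2z_3$.
Each vertex solves $z^3-Hz^2+Sz-\Pi=0$ and has $1/z=\bar z$, so $z_l^2=Hz_l-S+\Pi\bar z_l$.
Therefore $\sum\beta_lz_l^2=-S$, while $\sum z_l^2=H^2-2S$, and \eqref{eq:vT} becomes
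\[
v_T=\frac\alpha{12}(5-t^2)+\frac\delta6\operatorname{Re}(H^2-S).
\]
Since $S=\Pi\bar H$, we have $|H^2-S|\le t^2+t$, and so
\[
v_T\le\gamma(t):=\frac\alpha{12}(5-t^2)+\frac\delta6(t^2+t).
\]
If $t\ge1$, we use instead $|H^2-S|=\frac12|H^2+\sum z_l^2|\le\frac12(t^2+3)$, which gives
\[
v_T\le\frac{5\alpha+3\delta-(\alpha-\delta)t^2}{12}\le\frac{\alpha+\delta}3=\gamma(1).
\]
In both cases $v_T\le\max_{[0,1]}\gamma$.
This maximum is non-negative and $v_T$ scales with the square of the circumradius, so the bound also holds for smaller triangles.
Hence $\Gamma_2(A)\le\max_{[0,1]}\gamma$.

Conversely, for $0\le t<1$ take the triangle $T$ with vertices $1,e^{\pm i\vartheta}$, where $\cos\vartheta=-(1+t)/2$.
Here $H=S=-t$, so $v_T=\gamma(t)$.
This triangle is acute.
The lattice generated by its edges therefore has translates of $\pm T$ as its Delaunay triangles, and has covering radius $1$.
As $v_{-T}=v_T$, we conclude that $\Gamma_2(A)=\max_{[0,1]}\gamma$.
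Now
\[
24\gamma(t)=5(\lambda_1+\lambda_2)+2(\lambda_1-\lambda_2)t-(3\lambda_2-\lambda_1)t^2.
\]
If $\lambda_1\ge2\lambda_2$, then $\gamma'\ge0$ on $[0,1]$ and the maximum is $\gamma(1)=\lambda_1/3$.
Otherwise it is attained at $t=(\lambda_1-\lambda_2)/(3\lambda_2-\lambda_1)$, which gives the stated value.

If $\lambda_2<0$, comparison with the positive part of $A$ gives $\Gamma_2(A)\le(\lambda_1)_+/3$.
Equality follows from $\Gamma_2\ge0$ and from the lattices $2\sqrt{1-\eta^2}\,\Z\times2\eta\Z$, aligned with the eigenvectors of $A$, as $\eta\to0$.

(iii) A Voronoi cell of a pattern is star-shaped about its site, with radial function $\varrho\le1$.
In polar coordinates its second moment is $\int\varrho^{d+2}/(d+2)$ and its volume is $\int\varrho^d/d$.
This proves the upper bound.
By \citet{rogers}, for all large $d$ there is a lattice covering of $\R^d$ by unit balls with density at most $d^2$.
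The Voronoi cell of this lattice has at least the volume of a ball of radius $d^{-2/d}$.
A centered ball minimizes the second moment among sets of given volume, so $\kappa_d\ge\frac d{d+2}\,d^{-4/d}$.
\end{proof}

In particular, let $d=1$, assume \eqref{eq:V}, and suppose that the derivative of $g=\phi'f$ has no singular continuous part in $\Omega$.
Writing $g'$ for the pointwise derivative, Theorems~\ref{thm:limit} and~\ref{thm:gamma} give
\begin{equation}\label{eq:1d}
\lim_{\epsilon\to0}\frac{B^\pm(\epsilon)}{\epsilon^2}
=\frac16\int_\Omega E^2\,(g'+\phi''f)_\pm\dd x+\frac12\sum_{x\in\Omega}E(x)^2\bigl(g(x+)-g(x-)\bigr)_\pm.
\end{equation}

\section{Examples}\label{sec:ex}

\paragraph{The semicircle law.}
Let $f(x)=\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$ and $E=1$.
\citet{chen} bounds the error in the mean by $\epsilon^2/\pi$, and the error in the variance by $(2/\pi+1/3)\epsilon^2\approx0.970\,\epsilon^2$ to leading order.
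For the mean, \eqref{eq:1d} gives the exact constant $\frac16\max f=1/(3\pi)$.
The error in the variance differs from that in the second moment by $O(\epsilon^4)$.
For $\phi(x)=x^2$,
\[
g'+\phi''f=\frac4\pi\,\frac{2-3x^2}{\sqrt{1-x^2}}
=\frac2\pi\,\frac{\mathrm d}{\mathrm dx}\Bigl(\arcsin x+3x\sqrt{1-x^2}\Bigr).
\]
So the largest possible increase and decrease of the variance are asymptotic to $C^+\epsilon^2$ and $C^-\epsilon^2$, where
\[
C^+=\frac2{3\pi}\bigl(\sqrt2+\arctan\sqrt2\bigr)\approx0.503,\qquad C^-=C^+-\frac13\approx0.169.
\]

\paragraph{The normal law.}
Let $X$ be standard normal in $\R^d$, $E=1$ and $\phi(x)=x_1$.
Then \eqref{eq:main} gives $B(\epsilon)\le\epsilon^2/(2\sqrt{2\pi})$ in every dimension.
By Theorem~\ref{thm:limit}, the worst case is asymptotic to $\kappa_d$ times this bound.
The ratio is $1/3$ on the line and $5/12$ in the plane, and it tends to $1$ as $d\to\infty$.

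\paragraph{An unbounded density.}
Let $f(x)=sx^{s-1}$ on $(0,1)$, with $0<s<1$, and let $\phi(x)=x$.
Then $\|f(\cdot+h)-f\|_{L^1}=2|h|^s$ for $|h|\le1$.
For $E=1$, Theorem~\ref{thm:frac} shows that $B(\epsilon)=O(\epsilon^{1+s})$ and that no larger exponent is possible.
Yet $f$ has a single region of local maxima.
Thus boundedness, which \citet{chen} assumes in the lemma on which \eqref{eq:chen} rests, cannot be omitted from that theorem.
For $E(x)=|x|$, on the other hand, \eqref{eq:V} holds and the same law has error $O(\epsilon^2)$.

\section{Conclusions}

For a law with a finite $k$-th moment, rounding to nearest preserves a polynomial moment of degree at most $k$ to second order, uniformly over admissible sets, exactly when \eqref{eq:V} holds.
Unbiased stochastic rounding needs no such condition, so \eqref{eq:V} identifies the cases in which deterministic rounding has the same second order guarantee.
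For densities whose singularities are of jump type, the worst sets follow a near-extremal periodic pattern in the bulk and leave a gap of nearly maximal width along jumps of the appropriate sign.
Two questions remain.
We have not evaluated $\Gamma_d$ in closed form for $d\ge3$.
Also, when $\sigma_s$ is not carried by countably many hypersurfaces, Theorem~\ref{thm:limit} gives only an upper bound for the asymptotic constant.

\end{document}
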